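# Asymptotically Optimal Competitiveness of Non-Decreasing Fixed-Size Hypervolume Archiving

Claude

*Autonomous unpublished manuscript*

***Abstract*— A $(\mu+\lambda)$-archiving algorithm picks the next population of an evolutionary algorithm from $\mu$ parents and $\lambda$ offspring, and it has no other memory. Its competitive ratio compares the hypervolume of the best $\mu$ points ever seen with that of its population. For algorithms that never decrease the hypervolume, Bringmann and Friedrich achieved the ratio $4+2/\mu$ and proved a lower bound of less than $1.14$.**

**Let $\alpha^*=3.1461\ldots$ be the solution greater than 1 of $\alpha=2+\ln\alpha$. For every $\mu\ge3$ and any number of objectives, we give a deterministic non-decreasing archiving algorithm with ratio strictly below $\alpha^*$. The best earlier online algorithm approaches $\alpha^*$ from above and must remember every point it has ever accepted. A randomized variant of our algorithm runs in polynomial time and, with high probability, loses only an additive $\varepsilon$. Conversely, as $\mu$ and the number of objectives grow, no constant below $\alpha^*$ is possible for deterministic non-decreasing algorithms that keep the population size fixed. If the population may shrink, we obtain the lower bound $2.618$.**

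**We also show that the known approximation ratio $2-\lambda/\mu$ for best-case offspring is tight up to $8/\sqrt\mu$ for non-decreasing algorithms with at least $\mu^2+\mu$ objectives.**

***Index Terms*—Multiobjective optimization, Hypervolume indicator, Archiving, Competitive analysis.**

## I. Introduction

A multi-objective evolutionary algorithm evaluates far more points than it can keep. In each generation an *archiving algorithm* reduces $\mu$ parents and $\lambda$ offspring to a new population, and whatever it discards is lost. The quality of a population is commonly measured by its hypervolume, the volume of the region that it dominates. We ask how much hypervolume must be lost because future offspring are unknown.

Two properties of archiving algorithms are central to this paper:

- A *non-decreasing* algorithm never lowers the hypervolume of its population.
- A *fixed-size* algorithm turns $\mu$ parents into exactly $\mu$ survivors. This is the usual behavior of plus selection, for example in SMS-EMOA [4].

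Bringmann and Friedrich [6] analyzed archiving under worst-case offspring, which leads to the *competitive ratio*, and under best-case offspring, which leads to *effectiveness*. They showed that always keeping the best subset gives only the competitive ratio $\mu$. Their main positive result is a non-decreasing algorithm with ratio $4+2/\mu$, together with an efficient randomized version. Their lower bound for non-decreasing algorithms is $1.1338-0.1338/\mu$. The survey [11] lists their work as the only competitive analysis of archivers.

Since the hypervolume is a coverage function, results on online submodular maximization are relevant as well. Ratios equal or tending to 4 are known for coverage functions [1, 13] and for monotone submodular functions [7, 8]. For the latter, Buchbinder, Feldman, and Schwartz [7] also proved a deterministic lower bound of 2. Streaming algorithms reach $2+\varepsilon$, but store more than $\mu$ points [2].

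The closest work is by Chan, Huang, Jiang, Kang, and Tang [9]. For $\mu\ge4$, their ratio is the root in $(3,4)$ of $a=(1+\frac{a-2}{\mu+1})^{\mu+1}$. It decreases with $\mu$ to
$$\alpha^*=3.1461\ldots,\qquad\text{where }\alpha^*=2+\ln\alpha^*.$$
Their algorithm compares each new element with *all elements ever accepted*, and they point out that this memory is crucial to it. It is therefore not an archiving algorithm. They also prove that $\alpha^*$ is asymptotically optimal for deterministic algorithms that accept an element only if the objective strictly increases. That bound concerns general monotone submodular functions rather than the hypervolume.

Sections I-A to I-C describe our results. Section II fixes the notation and Section III collects the technical tools. Section IV contains the main results on competitiveness, and Section V treats effectiveness.

### A. Results on competitiveness

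For every $\mu\ge3$ and every dimension we give a deterministic, non-decreasing, fixed-size archiving algorithm with an explicit ratio $\alpha_\mu<\alpha^*$ (cf. Theorem IV.1). It accepts an offspring if its contribution exceeds a threshold computed from the current population alone.

| Algorithm | Points stored | $\mu=4$ | $\mu=10$ | $\mu\to\infty$ |
|---|---|---|---|---|
| Bringmann and Friedrich [6] | $\mu$ | 4.50 | 4.20 | 4 |
| Chan et al. [9] | all ever accepted | 3.38 | 3.24 | 3.146 |
| Theorem IV.1 | $\mu$ | 2.96 | 3.07 | 3.146 |

Our ratio is smaller than that of [9] for every $\mu\ge4$, but the limits agree. For our class of algorithms this is unavoidable. For every $\alpha<\alpha^*$, no deterministic, non-decreasing, fixed-size algorithm is $\alpha$-competitive once $\mu$ and the dimension exceed constants depending on $\alpha$ (cf. Theorem IV.4). This holds even for algorithms that remember the whole history. Without the fixed-size assumption we prove the lower bound $(3+\sqrt5)/2=2.618\ldots$, and for arbitrary deterministic algorithms the lower bound 2.

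Several ingredients come from earlier work. From [9] we take the idea of comparing the current solution with the union of all accepted elements. Our adversaries follow those of [7, 9], which offer disjoint items and then unions of the accepted ones. Exponentially weighted averages of sorted values were used as thresholds by Feldman et al. [10], and the hypervolume shares that we average are the basic fitness values of HypE [3].

Two things are new. A rank-weighted sum of shares turns out to be a potential that replaces the history, from any initial population. Moreover, the adversaries can be realized by boxes in a dimension independent of $\mu$, in such a way that accepting a union strictly lowers the hypervolume.

### B. Results on computational efficiency

Computing the hypervolume is #P-hard when the dimension $d$ is part of the input [5], but our algorithm tolerates estimates. A sampling variant is non-decreasing and $(\alpha_\mu+\varepsilon)$-competitive on $N$ offspring with probability $1-N\delta$. It uses $\mathcal O(\mu^4d\log(\mu/\delta)/\varepsilon^2)$ operations per offspring (cf. Theorem IV.3). These are the success probability and the runtime bound of the $(4+2/\mu+\varepsilon)$-competitive algorithm of [6].

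### C. Results on effectiveness

Under best-case offspring and for $\lambda\le\mu$, algorithms that always keep the best subset are $(2-\lambda/\mu+\varepsilon)$-approximate in every dimension [6, Thm. V.8]. Ulrich and Thiele [15] gave a lower bound of $1+1/(2\lambda)$ for $\lambda<\mu$ and a variant of the hypervolume with a reference set.

We prove a lower bound of $2-\lambda/\mu-8/\sqrt\mu$ for non-decreasing algorithms in dimension $d\ge\mu^2+\mu$ (cf. Theorem V.1). Hence the conjecture of [6] that the ratio tends to 1 as $\lambda\to\infty$, even for $\mu\gg\lambda$, cannot hold uniformly in the dimension.

It was also asked in [6] whether an efficient archiving algorithm can be both effective and competitive. For $d\ge2$, no deterministic effective archiving algorithm has a competitive ratio below $\mu$, whatever its runtime (cf. Theorem V.2).

## II. Preliminaries

We use the model of [6]. All notions refer to a given number $d$ of objectives, which are maximized.

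### A. Hypervolume indicator

A *population* is a finite multiset of points in $\mathbb R^d_{>0}$, where copies of a point count as different individuals. A *$\mu$-population* has at most $\mu$ individuals. We write $P+q$ and $P-p$ for adding and removing one individual. With $\mathrm{box}(p)=[0,p_1]\times\dots\times[0,p_d]$, let
$$\mathrm{HYP}(P)=\mathrm{VOL}\Big(\bigcup_{p\in P}\mathrm{box}(p)\Big),\qquad \mathrm{maxHYP}_\mu(Y)=\sup_{P\subseteq Y,\ |P|\le\mu}\mathrm{HYP}(P).$$

The *contribution* of a member $p$ of $P$ is $\mathrm{CON}_P(p)=\mathrm{HYP}(P)-\mathrm{HYP}(P-p)$. For a new individual $q$ it is $\mathrm{CON}_P(q)=\mathrm{HYP}(P+q)-\mathrm{HYP}(P)$. As the volume of a union, HYP is monotone and satisfies
$$\mathrm{CON}_A(q)\le\mathrm{CON}_P(q)\ \text{ for }P\subseteq A,\qquad \mathrm{HYP}(O)\le\mathrm{HYP}(A)+\sum_{q\in O\setminus A}\mathrm{CON}_A(q).\tag{1}$$

### B. Archiving algorithms

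**Definition II.1.** *A $(\mu+\lambda)$-archiving algorithm $\mathcal A$ maps a $\mu$-population $P$ and a $\lambda$-population $Q$ to a $\mu$-population $\mathcal A(P,Q)$ selected from the individuals of $P$ and $Q$. It is* non-decreasing *if always $\mathrm{HYP}(\mathcal A(P,Q))\ge\mathrm{HYP}(P)$. It is* fixed-size *if $|P|=\mu$ implies $|\mathcal A(P,Q)|=\mu$.*

An *instance* $I$ consists of an arbitrary initial $\mu$-population $P^0$ and $\lambda$-populations $Q^1,\dots,Q^N$. It produces the populations $P^t=\mathcal A(P^{t-1},Q^t)$. We write $\mathrm{Obs}(I)$ for all individuals of $P^0,Q^1,\dots,Q^N$.

**Definition II.2.** *$\mathcal A$ is* $\alpha$-competitive *if $\alpha\,\mathrm{HYP}(P^N)\ge\mathrm{maxHYP}_\mu(\mathrm{Obs}(I))$ for every instance $I$.*

**Definition II.3.** *Let $\alpha\ge1$. $\mathcal A$ is* $\alpha$-approximate *if for every objective space $\mathcal Y$ with finite $\mathrm{maxHYP}_\mu(\mathcal Y)$ and every $P^0\subseteq\mathcal Y$, some finite sequence of offspring from $\mathcal Y$ leads to $\alpha\,\mathrm{HYP}(P^N)\ge\mathrm{maxHYP}_\mu(\mathcal Y)$. It is* effective *if this holds with $\alpha=1$ for all finite $\mathcal Y$.*

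For competitiveness it suffices to consider one offspring per generation. A $(\mu+1)$-algorithm can process $\lambda$ offspring in turn, and a $(\mu+\lambda)$-algorithm must in particular handle single offspring. Lower bounds carry over to higher dimensions by appending coordinates equal to 1.

## III. Technical Basics

### A. Hypervolume shares

For a population $S$, let $n_S(x)$ be the number of its boxes that contain $x$. The *share* of $p\in S$ is
$$\mathrm{SH}_S(p)=\int_{\mathrm{box}(p)}\frac{dx}{n_S(x)}.$$

**Lemma III.1.** *For every population $S$:*

1. *$\sum_{p\in S}\mathrm{SH}_S(p)=\mathrm{HYP}(S)$;*
2. *$\mathrm{SH}_S(p)\ge\mathrm{CON}_S(p)$ for $p\in S$;*
3. *$\mathrm{SH}_S(p)\le\mathrm{SH}_P(p)$ for $p\in P\subseteq S$.*

*Proof.* At every dominated point the integrands sum to 1. On the region dominated only by $p$ the integrand is 1. Finally, $n_S\ge n_P$. ∎

### B. A rank-weighted potential

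Let $\mu\ge3$ and define
$$\beta=\alpha^*-2=1.14619\ldots,\qquad r=1+\frac{\beta}{\mu-1},\qquad \alpha_\mu=\frac{1+\beta}{1-r^{-\mu}}.\tag{2}$$
Note that $e^\beta=\alpha^*$.

**Lemma III.2.** *We have $2+1/\beta<\alpha_\mu<\alpha^*$, and $\alpha_\mu\to\alpha^*$ as $\mu\to\infty$.*

*Proof.* With $n=\mu-1$ we have $\ln r^\mu=(n+1)\ln(1+\beta/n)$. The derivative with respect to $n$ is
$$\ln\Big(1+\frac\beta n\Big)-\frac{\beta(n+1)}{n(n+\beta)}.$$
By $\ln(1+x)\le\frac{x(2+x)}{2+2x}$ for $x\ge0$, the logarithm is at most $\frac{\beta(n+\beta/2)}{n(n+\beta)}$. As $\beta<2$, the derivative is negative.

Thus $r^\mu$ strictly decreases to $e^\beta$, and $\alpha_\mu$ strictly increases to $(\alpha^*-1)/(1-1/\alpha^*)=\alpha^*$. Finally, $\alpha_3=2.888\ldots$ and $2+1/\beta=2.872\ldots$. ∎

We use the increasing weights $\gamma_i=\alpha_\mu r^{\,i-\mu-1}$ for $1\le i\le\mu+1$. By (2),
$$\gamma_1=\alpha_\mu-1-\beta,\qquad\gamma_{\mu+1}=\alpha_\mu,\qquad\sum_{i=1}^\mu\gamma_i=\frac{\gamma_{\mu+1}-\gamma_1}{r-1}=(\mu-1)\Big(1+\frac1\beta\Big).\tag{3}$$

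For a population $S$ with $n\le\mu+1$ individuals and shares $s_1\ge\dots\ge s_n$, define the *potential* and the *threshold*
$$\Phi(S)=\sum_{i=1}^n\gamma_is_i,\qquad\tau(S)=\frac{\Phi(S)}{\mu-1}.$$
By the rearrangement inequality, $\Phi(S)$ is the minimum of $\sum_i\gamma_i\,\mathrm{SH}_S(p_i)$ over all orderings $p_1,\dots,p_n$ of $S$.

**Lemma III.3.** *Every $\mu$-population $P$ satisfies $\mu\,\tau(P)\le(1+1/\beta)\,\mathrm{HYP}(P)$. If $|P|=\mu$, then also $\tau(P)\ge(1+1/\beta)\min_{p\in P}\mathrm{SH}_P(p)$.*

*Proof.* Pad the list of shares with zeros to length $\mu$, which does not change $\Phi(P)$. The minimum over all orderings is at most their average, which is $\frac1\mu\mathrm{HYP}(P)\sum_{i\le\mu}\gamma_i$. If $|P|=\mu$, then $\Phi(P)$ is at least the smallest share times $\sum_{i\le\mu}\gamma_i$. Both claims now follow from (3). ∎

The next two lemmas control the potential under an insertion and a deletion.

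**Lemma III.4.** *For a $\mu$-population $P$ and a new individual $q$,*
$$\Phi(P+q)\le\Phi(P)+\beta\,\tau(P)+\gamma_1\mathrm{CON}_P(q).$$

*Proof.* Let $S=P+q$, and let $p_1,\dots,p_n$ be an ordering that attains $\Phi(P)$. The numbers $\Delta_i=\mathrm{SH}_P(p_i)-\mathrm{SH}_S(p_i)$ are non-negative by Lemma III.1(3). By Lemma III.1(1), $\mathrm{SH}_S(q)=\mathrm{CON}_P(q)+\sum_i\Delta_i$. The ordering $q,p_1,\dots,p_n$ of $S$ gives
$$\begin{aligned}\Phi(S)&\le\gamma_1\Big(\mathrm{CON}_P(q)+\sum_i\Delta_i\Big)+\sum_i\gamma_{i+1}\big(\mathrm{SH}_P(p_i)-\Delta_i\big)\\&\le\gamma_1\mathrm{CON}_P(q)+r\,\Phi(P),\end{aligned}$$
because $\gamma_1\le\gamma_{i+1}=r\gamma_i$. It remains to note that $(r-1)\Phi(P)=\beta\,\tau(P)$. ∎

**Lemma III.5.** *Let $|S|=\mu+1$, and let the share of $p\in S$ exceed the smallest share in $S$ by $\sigma\ge0$. Then*
$$\Phi(S-p)\le\Phi(S)-\alpha_\mu\mathrm{CON}_S(p)+\alpha_\mu\sigma.$$

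*Proof.* Sort $S$ by non-increasing share and exchange $p$ with the last individual. The exchange raises the weighted sum by at most $\gamma_{\mu+1}\sigma=\alpha_\mu\sigma$. Hence $S-p$ has an ordering $p_1,\dots,p_\mu$ with
$$\sum_{i=1}^\mu\gamma_i\,\mathrm{SH}_S(p_i)\le\Phi(S)+\alpha_\mu\sigma-\alpha_\mu\mathrm{SH}_S(p).$$
By Lemma III.1, removing $p$ lowers no other share and raises the sum of the other shares by exactly $\mathrm{SH}_S(p)-\mathrm{CON}_S(p)$. All weights are at most $\alpha_\mu$. Replacing $\mathrm{SH}_S$ by $\mathrm{SH}_{S-p}$ therefore raises the left side by at most $\alpha_\mu(\mathrm{SH}_S(p)-\mathrm{CON}_S(p))$. The resulting sum is at least $\Phi(S-p)$. ∎

### C. Boxes close to the unit cube

The lower bounds encode set systems with one coordinate per element, as does the hardness proof in [5]. Here we keep the coordinates close to 1, so that the hypervolume is nearly additive over the elements.

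For $a\in\mathbb R^D_{\ge0}$ let $[a]=(1+a_1,\dots,1+a_D)$. We partition $\mathrm{box}([a])$ into three kinds of parts:

- the *base* $[0,1]^D$;
- for each $h$, the *slab* $h$, where coordinate $h$ and no other exceeds 1;
- the *remainder*, where at least two coordinates exceed 1.

Parts of different kinds are disjoint, and so are slabs with different indices, even if they belong to different boxes.

**Lemma III.6.** *Slab $h$ of $\mathrm{box}([a])$ has volume $a_h$. If $\|a\|_1\le1$, the remainder has volume at most $\|a\|_1^2$.*

*Proof.* The first claim is immediate. With $s=\|a\|_1\le1$, the remainder has volume $\prod_h(1+a_h)-1-s\le e^s-1-s\le s^2$. ∎

## IV. Competitiveness

### A. An archiving algorithm with ratio below $\alpha^*$

**Theorem IV.1.** *For all $\mu\ge3$, $\lambda\ge1$ and $d\ge1$, there is a deterministic, non-decreasing, fixed-size $(\mu+\lambda)$-archiving algorithm that is $\alpha_\mu$-competitive, where $\alpha_\mu<\alpha^*$ is given by (2).*

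For $\mu\le2$ one can simply keep a subset of maximum hypervolume, which is $\mu$-competitive [6, Thm. VI.2]. A ratio below $\alpha^*$ is thus available for every $\mu$. For $\mu\ge3$ we use Algorithm 1.

**Algorithm 1:** Share-based $(\mu+1)$-archiving algorithm

```
input : μ-population P, offspring q
output: μ-population P'

1  if CON_P(q) ≤ τ(P) then return P
2  if |P| < μ then return P + q
3  p ← an individual with smallest share in P + q
4  return P + q − p
```

We analyze a slightly wider class of steps, which will also cover the sampling variant. Consider a population $P$ and an offspring $q$, and let $g=\mathrm{CON}_P(q)$. For $\varepsilon\ge0$, we call a step *$\varepsilon$-safe* if it is of one of two types.

- *Rejection.* The step returns $P$, and $g\le\tau(P)+\frac\varepsilon\mu\mathrm{HYP}(P)$.
- *Acceptance.* The step adds $q$ and, if $|P|=\mu$, removes one individual $p$ of $P+q$. Moreover, $\beta(g-\tau(P))\ge\alpha_\mu\sigma$. Here $\sigma$ is the amount by which the share of $p$ exceeds the smallest share in $P+q$, and $\sigma=0$ if nothing is removed.

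**Lemma IV.2.** *If all steps on an instance $I$ are $\varepsilon$-safe, then the hypervolume never decreases, and*
$$\mathrm{maxHYP}_\mu(\mathrm{Obs}(I))\le(\alpha_\mu+\varepsilon)\,\mathrm{HYP}(P^N).$$

*Proof.* Write $\alpha=\alpha_\mu$. We first consider an acceptance that leads from $P$ to $P'$. Let $\tau=\tau(P)$. Let $\ell=\mathrm{CON}_{P+q}(p)$ if $p$ is removed, and $\ell=0$ if nothing is removed. Then $\mathrm{HYP}(P')=\mathrm{HYP}(P)+g-\ell$. We claim that
$$(\alpha-1)g-\alpha\ell\ \ge\ \max\{0,\ \Phi(P')-\Phi(P)\}.\tag{4}$$

Lemmas III.4 and III.5, together with (3), give
$$\begin{aligned}\Phi(P')-\Phi(P)&\le\beta\tau+(\alpha-1-\beta)g-\alpha\ell+\alpha\sigma\\&=(\alpha-1)g-\alpha\ell-\big(\beta(g-\tau)-\alpha\sigma\big).\end{aligned}$$
The last bracket is non-negative because the step is safe.

For (4) it remains to show $\alpha\ell\le(\alpha-1)g$, which is trivial if nothing is removed. Otherwise Lemmas III.1 and III.3 yield
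$$\ell\le\mathrm{SH}_{P+q}(p)\le\min_{p'\in P}\mathrm{SH}_P(p')+\sigma\le\frac{\beta}{1+\beta}\,\tau+\sigma.$$
Since $\alpha\ge1+\beta$, both $\alpha\beta/(1+\beta)$ and $\beta$ are at most $\alpha-1$. Safety also implies $g\ge\tau$. Hence
$$\alpha\ell\le(\alpha-1)\tau+\beta(g-\tau)\le(\alpha-1)g.$$
This proves (4). In particular $\ell\le g$, so the hypervolume never decreases.

Now let $q_1,\dots,q_N$ be the offspring, and let $O\subseteq\mathrm{Obs}(I)$ be an optimal $\mu$-population, which we may assume to be non-empty. If $O$ contains an individual of $P^0$, set $s=0$. Otherwise choose $s$ such that $q_{s+1}$ is the first member of $O$ to arrive. For $t\ge s$, let $A^t$ consist of $P^s$ and the accepted offspring among $q_{s+1},\dots,q_t$. Put
$$G_t=\alpha\,\mathrm{HYP}(P^t)-\mathrm{HYP}(A^t),\qquad\tau_t=\tau(P^t).$$

A rejection changes neither $P^t$ nor $A^t$. An acceptance raises $\mathrm{HYP}(A^t)$ by at most $g$, by (1) and $P^t\subseteq A^t$. It therefore raises $G_t$ by at least $(\alpha-1)g-\alpha\ell$. By (4), both $G_t$ and $G_t-\Phi(P^t)$ are non-decreasing in $t$.

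At time $s$, Lemmas III.2 and III.3 give
$$G_s=(\alpha-1)\,\mathrm{HYP}(P^s)\ge\mu\tau_s=\tau_s+\Phi(P^s).$$
It follows that
$$G_N\ge G_t\ge\tau_s+(\mu-1)\tau_t\qquad\text{for all }s\le t\le N.\tag{5}$$

Let $R$ be the set of times $t$ for which $q_{t+1}$ belongs to $O$ and is rejected. All other members of $O$ lie in $A^N$. By the choice of $s$, all times in $R$ are at least $s$, and $|R\setminus\{s\}|\le\mu-1$. Thus (5) implies
$$\sum_{t\in R}\tau_t\le\tau_s+(\mu-1)\max_{t\ge s}\tau_t\le G_N.$$
Using (1), the rejection condition and $\mathrm{HYP}(P^t)\le\mathrm{HYP}(P^N)$, we conclude that
$$\begin{aligned}\mathrm{HYP}(O)&\le\mathrm{HYP}(A^N)+\sum_{t\in R}\mathrm{CON}_{P^t}(q_{t+1})\\&\le\mathrm{HYP}(A^N)+G_N+\varepsilon\,\mathrm{HYP}(P^N)\\&=(\alpha+\varepsilon)\,\mathrm{HYP}(P^N).\qquad∎\end{aligned}$$

*Proof of Theorem IV.1.* Algorithm 1 is fixed-size and depends only on $P$ and $q$. It always has $\sigma=0$, so its steps are $0$-safe. Lemmas IV.2 and III.2 complete the proof. ∎

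The argument uses only monotonicity, (1) and Lemma III.1. These hold for every monotone submodular function $f$ with $f(\emptyset)=0$, if the share of $p$ is its Shapley value, that is, its expected marginal value in a random ordering of $S$ (cf. [14]). Theorem IV.1 therefore extends to all such objectives.

### B. A computationally efficient variant

**Theorem IV.3.** *Let $\mu\ge3$ and $\varepsilon,\delta\in(0,1]$. There is a randomized fixed-size archiving algorithm that uses $\mathcal O(\mu^4d\log(\mu/\delta)/\varepsilon^2)$ arithmetic operations per offspring. On every instance with $N$ offspring in total, it is non-decreasing and $(\alpha_\mu+\varepsilon)$-competitive with probability at least $1-N\delta$.*

*Proof.* Given $P$ and $q$, let $W$ be the largest volume of a single box of $P+q$, and let $\eta=\varepsilon/(36\mu)$. We estimate $g=\mathrm{CON}_P(q)$, all shares in $P$, and all shares in $P+q$.

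Each of these at most $2\mu+2$ numbers is the integral over one box of a function with values in $[0,1]$. The function can be evaluated in time $\mathcal O(\mu d)$. We estimate each integral from
$$M=\Big\lceil\frac{\ln((4\mu+4)/\delta)}{2\eta^2}\Big\rceil$$
uniform samples of its box, which takes time $\mathcal O(\mu^2dM)$ in total. By Hoeffding's inequality and a union bound, all errors are at most $\eta W$ with probability at least $1-\delta$.

Let $\tilde g$ be the estimate of $g$, and let $\tilde\tau$ be the threshold computed from the estimated shares of $P$. We run Algorithm 1 with two changes. In line 1 we reject if $\tilde g\le\tilde\tau+9\eta W$. In line 3 we use the estimated shares.

Suppose that all errors are at most $\eta W$. The threshold is a minimum of linear forms in the shares, with non-negative coefficients that sum to at most $1+1/\beta<2$. Hence $|\tilde\tau-\tau(P)|\le2\eta W$.

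If $q$ is accepted, then $g-\tau(P)>6\eta W$ and $\sigma\le2\eta W$. As $\alpha_\mu<3\beta$, the step is safe.

If $q$ is rejected, then $g\le\tau(P)+12\eta W$. We have $W\le\mathrm{HYP}(P)+g$ and $12\eta\le1/9$, and Lemma III.3 gives $\tau(P)\le\mathrm{HYP}(P)$. Together these imply $g\le2\,\mathrm{HYP}(P)$, and so $W\le3\,\mathrm{HYP}(P)$. Thus $g\le\tau(P)+\frac\varepsilon\mu\mathrm{HYP}(P)$, and the step is $\varepsilon$-safe.

A union bound over the $N$ steps and Lemma IV.2 finish the proof. ∎

### C. Lower bounds for competitiveness

Let $\varphi=(1+\sqrt5)/2$, so that $\varphi^2=2.618\ldots$.

**Theorem IV.4.** *Consider one of the following classes of deterministic algorithms, together with a number $\alpha$ in the stated range:*

1. *non-decreasing fixed-size algorithms, and $\alpha<\alpha^*$;*
2. *non-decreasing algorithms, and $\alpha<\varphi^2$;*
3. *all algorithms, and $\alpha<2$.*

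*There are $d_0$ and $\mu_0$, depending only on $\alpha$, such that for all $d\ge d_0$, $\mu\ge\mu_0$ and $\lambda\ge1$, no $(\mu+\lambda)$-archiving algorithm of the class is $\alpha$-competitive. This remains true if the algorithm's decisions may depend on the entire history.*

The adversary uses two kinds of points. *Items* behave almost like disjoint weighted sets. A *bundle* almost covers many items of the current population. It is valuable to the optimum, but a non-decreasing algorithm with a full population cannot take it. We first construct these points, then analyze a game on the weights, and finally combine the two.

**The construction.** Fix weights $1=w_0\le\dots\le w_J$ and $\eta\in(0,\frac12]$. Set
$$L=\Big\lceil\frac{2(J+1)}\eta\Big\rceil,\qquad z=\frac{\eta}{8L^2w_J^2},\qquad m=\Big\lceil\frac{4(J+1)}{\eta z}\Big\rceil,\qquad D=2m(J+1).$$
We work in dimension $d_0=D+2$ with $\mu\ge\mu_0=m$. Let $C=\lceil\mu/m\rceil$, so that
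$$C\le\frac{2\mu}m\le\frac{\eta z\mu}{2(J+1)}.\tag{6}$$

For a *cluster* $c\in\{1,\dots,C\}$ and $a\in\mathbb R^D_{\ge0}$, define the point
$$[c;a]=(\eta^{-c},\eta^{c},1+a_1,\dots,1+a_D).$$
Its box is $K_c\times\mathrm{box}([a])$, where $K_c=[0,\eta^{-c}]\times[0,\eta^c]$ has area 1. The rectangle
$$K'_c=(\eta^{1-c},\eta^{-c}]\times(\eta^{c+1},\eta^c]\subseteq K_c$$
has area $(1-\eta)^2$ and meets no $K_{c'}$ with $c'\ne c$.

Assign $2m$ of the $D$ coordinates to each *level* $j\in\{0,\dots,J\}$, and let $u_h$ be the $h$-th unit vector. For a cluster $c$ and a coordinate $h$ of level $j$, the point $[c;zw_ju_h]$ is an *item* of level $j$ and weight $w_j$. Each level has $2mC\ge2\mu$ items. We write $w(X)$ for the total weight of a set $X$ of items.

Given distinct items $[c;a^1],\dots,[c;a^k]$ of one cluster, with $1\le k\le L$, their *bundle* is the point
$$[c;(1-\eta)(a^1+\dots+a^k)].$$
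To *bundle* a set of at most $\mu$ items means to partition it into as few such groups as possible and to offer their bundles one by one. By (6), this takes at most $\mu/L+C\le\eta\mu/(J+1)$ bundles.

**Lemma IV.5.** *The construction has the following properties.*

1. *If $P$ consists of $\mu$ distinct items and $q$ is a bundle of members of $P$, then $\mathrm{HYP}(P+q-p)<\mathrm{HYP}(P)$ for all $p\in P$.*
2. *A set $X$ of items, together with at most $\mu$ bundles of members of $X$, has hypervolume at most $z(w(X)+\eta\mu)$.*
3. *Suppose that in an instance $I$ at most $J+1$ sets of at most $\mu$ items each have been bundled, and let $X$ be their union. If $\mathrm{Obs}(I)$ contains $\mu$ distinct items of level $j$ outside $X$, then*
$$\mathrm{maxHYP}_\mu(\mathrm{Obs}(I))\ge(1-\eta)^3z\,\big(w(X)+\mu w_j\big).$$

*Proof.* The base and the slabs of a bundle are covered by its items. By Lemma III.6, the bundle therefore adds at most $(zLw_J)^2=\eta z/8$ to any population that contains these items.

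(1) Let $p=[c;zwu_h]$. Consider the product of $K'_c$ with the part of slab $h$ in which coordinate $h$ lies in $(1+(1-\eta)zw,\ 1+zw]$. No member of $P+q$ other than $p$ covers any of this region. Its volume is $(1-\eta)^2\eta zw\ge\eta z/4$. So removing $p$ loses more than adding $q$ gains.

(2) The bases have total volume at most $C\le\eta z\mu/2$. The slabs have total volume at most $z\,w(X)$, and items have no remainder. The bundles add at most $\mu\eta z/8$.

(3) There are at most $\eta\mu$ bundles. Take all of them, and fill the remaining places, at least $(1-\eta)\mu$ many, with items of level $j$ outside $X$. The products of $K'_c$ with slab $h$ are disjoint for different pairs $(c,h)$. Within these regions the chosen points cover a volume of at least
$$(1-\eta)^2z\big((1-\eta)w(X)+(1-\eta)\mu w_j\big).\qquad∎$$

The next lemma is a version of the game behind the hardness result of [9]. We prove it by averaging over the stopping time.

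**Lemma IV.6.** *For $1<\alpha<\alpha^*$ there are $\xi\in(0,1)$ and $J\in\mathbb N$ such that the following holds for the weights $w_j=\xi^{-j}$ and every $\mu$. Let $P_{-1}=\emptyset$, and let $P_0,\dots,P_J$ be sets of at most $\mu$ items such that $P_j\setminus P_{j-1}$ contains only items of level $j$. Then for some $j\le J$,*
$$w(P_0\cup\dots\cup P_j)+\mu w_j>\alpha\,w(P_j).$$

*Proof.* For $0<\kappa\le1$, the maximum of $\alpha(1-e^{-x})-1-\kappa x$ over $x\ge0$ is $\alpha-1-\kappa-\kappa\ln(\alpha/\kappa)$. At $\kappa=1$ this equals $\alpha-2-\ln\alpha<0$. By continuity we can fix $\kappa<1$ with
$$\alpha(1-e^{-x})-1\le\kappa x\qquad\text{for all }x\ge0.\tag{7}$$
Choose $\xi$ so close to 1 that $\kappa'=\kappa\ln(1/\xi)/(1-\xi)<1$. Then choose $J$ with $(1-\kappa')(J+1)>\alpha/(1-\xi)$.

Put $P_j=\emptyset$ for $j>J$. Let $f_j=w(P_j)$ and $F_j=w(P_0\cup\dots\cup P_j)$, and consider
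$$Z=\sum_{j\ge0}(\alpha f_j-F_j)\,\xi^j.$$
Suppose that the claim fails. Then each of the first $J+1$ terms is at least $\mu$. Moreover, $F_j=F_J\le\alpha f_J\le\alpha\mu w_J$ for $j>J$. Hence
$$Z\ge\mu(J+1)-\frac{\alpha\mu}{1-\xi}.$$

On the other hand, consider an item of level $i$ that occurs in exactly $n\ge1$ of the sets. These sets must be $P_i,\dots,P_{i+n-1}$. By (7) with $x=n\ln(1/\xi)$, the item contributes
$$\frac{\alpha(1-\xi^n)-1}{1-\xi}\le\kappa'n$$
to $Z$. The numbers $n$ sum to at most $\mu(J+1)$, so $Z\le\kappa'\mu(J+1)$. The two bounds on $Z$ contradict the choice of $J$. ∎

*Proof of Theorem IV.4.* In all three cases the initial population consists of $\mu$ distinct items of level 0, and offspring are offered one at a time. Since the algorithm is deterministic, we may build the instance while simulating it.

(1) Fix $\alpha'$ with $\max\{1,\alpha\}<\alpha'<\alpha^*$, and take the weights that Lemma IV.6 gives for $\alpha'$. Choose $\eta$ with $(1-\eta)^3\alpha'/(1+\eta)>\alpha$.

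The adversary plays rounds $j=0,\dots,J$. In round $j$ it first offers all items of level $j$ that have not yet appeared. Let $P_j$ be the resulting population. The adversary then bundles the members of $P_j$ that have level $j$.

By induction, the population always consists of $\mu$ distinct items. Indeed, its size is fixed, and by Lemma IV.5(1) a bundle leaves it unchanged. Thus the sets $P_j$ satisfy the assumptions of Lemma IV.6. We end the instance after the round $j$ provided by that lemma.

At this time the bundled sets have the union $X=P_0\cup\dots\cup P_j$, and at least $\mu$ observed items of level $j$ lie outside $X$. By Lemma IV.5(2) and (3), and since $w(P_j)\ge\mu$, the ratio on this instance is at least
$$\frac{(1-\eta)^3\,(w(X)+\mu w_j)}{w(P_j)+\eta\mu}\ge\frac{(1-\eta)^3\alpha'}{1+\eta}>\alpha.$$

(2) Take $J=1$ and $w_1=\varphi$. First bundle the initial population. Any change of the population would omit one of its $\mu$ items, so it stays unchanged by Lemma IV.5(1).

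Next offer all items of level 1, and let $n$ of them be in the population afterwards. The population then has weight at most $F=\mu+(\varphi-1)n$. Finally, bundle these $n$ items.

Whatever the algorithm does with the last bundles, its hypervolume is at most $z(F+\eta\mu)\le(1+\eta)zF$ by Lemma IV.5(2). By Lemma IV.5(3), the optimum is at least
$$(1-\eta)^3z\,(\mu+\varphi n+\varphi\mu)=(1-\eta)^3z\,\varphi^2F,$$
where we used $1+\varphi=\varphi^2$ and $\varphi=\varphi^2(\varphi-1)$. For small $\eta$ the ratio exceeds $\alpha$.

(3) Take $J=0$. Offer all remaining items, and then bundle the $n\le\mu$ items of the resulting population. By Lemma IV.5(2) and (3), the ratio is at least
$$(1-\eta)^3\,\frac{n+\mu}{n+\eta\mu}\ge\frac{2(1-\eta)^3}{1+\eta},$$
which exceeds $\alpha$ for small $\eta$. ∎

The constant $\alpha^*$ is also optimal for high-probability guarantees of the form in Theorem IV.3.

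**Corollary IV.7.** *Let $\alpha<\alpha^*$, $d\ge d_0$ and $\mu\ge\mu_0$ be as in Theorem IV.4(1). There is a $\delta>0$ such that no randomized fixed-size algorithm is, on every instance with $N$ offspring, non-decreasing and $\alpha$-competitive with probability at least $1-N\delta$.*

*Proof.* Fix the random choices of the algorithm and run the adversary of case (1), stopping early if the hypervolume decreases. This yields an instance on which one of the two guarantees fails.

All instances that can arise belong to a finite family $\mathcal I$ that does not depend on the algorithm. Hence some member of $\mathcal I$ causes a failure with probability at least $1/|\mathcal I|$. If $N_0$ bounds the number of offspring of the instances in $\mathcal I$, any $\delta<1/(N_0|\mathcal I|)$ proves the claim. ∎

## V. Effectiveness

### A. Approximate effectiveness in high dimension

Boxes close to the unit cube also yield poor local optima. The grid structure below is in the spirit of the tight examples for interchange heuristics in [12].

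**Theorem V.1.** *Let $1\le\lambda<\mu$ and $d\ge\mu^2+\mu$. No non-decreasing $(\mu+\lambda)$-archiving algorithm is $\alpha$-approximate for $\alpha<2-\lambda/\mu-8/\sqrt\mu$.*

*Proof.* Let $z=1/\sqrt\mu$ and $g=1-\lambda/\mu-5z$. We may assume $g\ge0$, since otherwise the bound is below 1. In particular $z\le1/5$.

We use one coordinate for each pair $(i,j)\in\{1,\dots,\mu\}^2$ and one *private* coordinate for each $j$. The vector $a^i$ has the entry $z/\mu$ in the coordinates $(i,1),\dots,(i,\mu)$. The vector $b^j$ has the entry $z/\mu$ in the coordinates $(1,j),\dots,(\mu,j)$, and the entry $zg$ in the private coordinate $j$. All other entries are 0. The objective space consists of all points $[a^i]$ and $[b^j]$, and $P^0=\{[a^1],\dots,[a^\mu]\}$.

Consider a population $P'\ne P^0$ that can be selected in one generation. It contains $s\le\lambda$ distinct points $[b^j]$ and omits $s'\ge\max\{s,1\}$ of the points $[a^i]$. By Lemma III.6, each $[b^j]$ covers a volume of at most $zg+4z^2$ that $P^0$ does not cover. Slab $(i,j)$ is lost whenever both $[a^i]$ and $[b^j]$ are absent. Therefore
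$$\begin{aligned}\mathrm{HYP}(P')-\mathrm{HYP}(P^0)&\le s(zg+4z^2)-s'(\mu-s)\frac z\mu\\&\le s'z\Big(g+4z-1+\frac\lambda\mu\Big)=-s'z^2<0.\end{aligned}$$
So a non-decreasing algorithm never leaves $P^0$.

By Lemma III.6, $\mathrm{HYP}(P^0)\le1+\mu(z+z^2)=2+\sqrt\mu$. The points $[b^j]$ together have hypervolume at least $1+\sqrt\mu\,(1+g)$. The ratio is thus at least
$$1+g-\frac{1+2g}{2+\sqrt\mu}\ \ge\ 1+g-3z\ =\ 2-\frac\lambda\mu-\frac8{\sqrt\mu}.\qquad∎$$

### B. Effectiveness versus competitiveness

The last result uses that an archiving algorithm has no memory, so that an adversary can invoke its effectiveness repeatedly. The instance is a simplified form of the one in [6, Thm. VI.3].

**Theorem V.2.** *Let $\mu,d\ge2$, $\lambda\ge1$ and $\varepsilon>0$. No deterministic effective $(\mu+\lambda)$-archiving algorithm is $(\mu-\varepsilon)$-competitive.*

*Proof.* We work in the plane. Let $\eta\in(0,1)$ and $T=\eta^{1-\mu}$. Choose a set $B$ of $\mu-1$ distinct, mutually non-dominated points with first coordinates above $T$. Make their second coordinates so small that the largest one, $y$, is below $1/T$, and that $\mathrm{HYP}(B)\le\eta$. There is a $\theta>0$ such that each point of $B$ is the only one to dominate an area of at least $\theta$ to the right of $T$.

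Choose $T=x_0>x_1>\dots>x_n=1$ with $1-x_i/x_{i-1}<\theta$ for all $i$, such that the sequence contains $1,\eta^{-1},\dots,\eta^{1-\mu}$. Let $q_i=(x_i,1/x_i)$. Then $\mathrm{HYP}(B+q_i)=\mathrm{HYP}(B)+1-x_iy$, which strictly increases with $i$.

Consider the objective space $\mathcal Y_i=B+q_{i-1}+q_i$. In it, the contribution of $q_{i-1}$ is smaller than that of $q_i$. It is also at most $1-x_i/x_{i-1}<\theta$, and hence smaller than that of every point of $B$. So $B+q_i$ is the only optimal $\mu$-population in $\mathcal Y_i$. By effectiveness, some offspring sequence leads the algorithm from $B+q_{i-1}$ to $B+q_i$.

Start with $B+q_0$ and concatenate these sequences. The final hypervolume is at most $1+\eta$. All $q_i$ have been observed, including the $\mu$ points $(\eta^{-c},\eta^c)$ with $0\le c<\mu$. These cover disjoint rectangles $K'_c$, defined as in Section IV-C, of total area $(1-\eta)^2\mu$. For small $\eta$ the ratio exceeds $\mu-\varepsilon$. ∎

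## VI. Conclusion

We gave an archiving algorithm whose competitive ratio is below $\alpha^*=3.1461\ldots$ for every population size $\mu\ge3$ and every dimension. It stores only its population, never lowers the hypervolume, and has an efficient sampling variant. For deterministic, non-decreasing, fixed-size algorithms, no smaller constant works for all $\mu$ and $d$, and remembering the history does not help. For best-case offspring and non-decreasing algorithms, the ratio $2-\lambda/\mu$ is asymptotically tight when the dimension may grow with $\mu$.

Our lower bounds do not settle three cases. If a non-decreasing deterministic algorithm may leave places empty, we only locate the optimal constant between $\varphi^2$ and $\alpha^*$. Our bounds do not apply to randomized algorithms judged by their expected hypervolume. Finally, Theorems IV.4 and V.1 need many objectives, and the optimal competitive ratio for two or three objectives may be considerably smaller.
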